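# Sharp Guarantees for Off-Policy Evaluation from the ROPE Training Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

ROPE (Pavse and Hanna, 2023) trains a state-action encoder so that norms and angles of its outputs imitate a behavioral distance, freezes it, and runs fitted q-evaluation (FQE) on the result. Existing theory needs the distance, or a kernel version of it, to be matched exactly or uniformly well. We ask what follows from the value $\mathcal L$ of the training loss alone. First, the loss singles out one class of value functions. Among continuous kernels that depend on the angle and are valid in every dimension, only the kernel of random ReLU gates always makes FQE converge at zero loss. Second, with this kernel FQE converges for every dataset and encoder once its ridge penalty exceeds $\frac14(1-\sqrt{1-\gamma})\sqrt{\mathcal L}$, and this constant is optimal. Third, with a suitable penalty the population policy value error is at most $\chi\mathcal L^{1/4}/(\sqrt2(1-\gamma))$, where $\chi^2$ measures distribution shift. No estimator that reads the encoded data can improve this by more than a factor $\sqrt\gamma$. We also give finite-sample bounds for encoders trained on the evaluation data. None of the guarantees assumes realizability or Bellman completeness.

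## 1 Introduction

Off-policy evaluation (OPE) estimates the return of a policy from data logged by other policies. FQE (Le et al., 2019) is a standard method for this task, but it can diverge when the data and the policy are mismatched.

Pavse and Hanna (2023) found that FQE diverges much less often when its inputs first pass through an encoder trained to fit a state-action similarity called ROPE. Their analysis concerns hard clusters formed under the exact ROPE distance. A trained encoder supplies neither the clusters nor the exact distance. It can even have zero training loss while being far from that distance (Zang et al., 2023). Yet the loss is what a user observes. We therefore ask, "if all we know about an encoder is its ROPE loss, what can be guaranteed about FQE, and for which value functions?"

The answer comes from the angle in ROPE's parameterization. The angle between two vectors is proportional to the probability that a random ReLU unit is active on exactly one of them. As a result, the ROPE loss controls how much a Bellman backup can enlarge a linear combination of such on/off gates.

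From this we derive the exact amount of regularization that makes FQE converge, and a bound on its error. We then prove three converses: no other angular kernel works, the regularization threshold cannot be lowered, and the error bound is optimal up to a factor $\sqrt\gamma$. To our knowledge, these are the first convergence and accuracy guarantees for FQE in terms of the off-policy training loss of a behavioral-similarity encoder.

## 2 Background

This section fixes the setting and reviews the closest results.

### 2.1 Notation and Problem Setup

Consider an MDP with state-action space $\mathcal X$, deterministic rewards $r(x)\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $d_0$. The evaluation policy $\pi_e$ induces a transition kernel $P^{\pi_e}$ on $\mathcal X$.

A *transition* is a triple $z=(x,r,p)$, where $p$ is a distribution over next state-action pairs. We write $p(q)=\mathbb E_{x'\sim p}\,q(x')$. A *dataset* is any probability distribution over transitions. There are two main cases:

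- The *empirical dataset* $\mathcal D$ is uniform over $m$ logged tuples, and $p_i$ is the law of $(s_i',a')$ with $a'\sim\pi_e(\cdot|s_i')$.
- The *population dataset* $\mu$ has $x\sim\mu$ and $p=P^{\pi_e}(\cdot|x)$.

An encoder is a bounded measurable map $\phi:\mathcal X\to\mathbb R^d\setminus\{0\}$. Let $\theta(x,y)\in[0,\pi]$ be the angle between $\phi(x)$ and $\phi(y)$. For a weight $\beta>0$, ROPE uses the distance and residual

$$\tilde d(x,y)=\tfrac12\big(\|\phi(x)\|^2+\|\phi(y)\|^2\big)+\beta\,\theta(x,y),$$

$$R(z_1,z_2)=|r_1-r_2|+\gamma\,\mathbb E_{x_1'\sim p_1,\,x_2'\sim p_2}\,\tilde d(x_1',x_2')-\tilde d(x_1,x_2),$$

where $x_1'$ and $x_2'$ are independent. The *ROPE loss* is $\mathcal L=\mathbb E[R(z_1,z_2)^2]$ for independent draws $z_1,z_2$ from the dataset. We write $\mathcal L_{\mathcal D}$ or $\mathcal L_\mu$ when the dataset needs to be named.

### 2.2 Off-Policy Evaluation

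The goal is to estimate the expected discounted return $\rho(\pi_e)$. An action-value estimate $\hat q$ gives $\hat\rho=\mathbb E_{s_0\sim d_0,a_0\sim\pi_e}\,\hat q(s_0,a_0)$.

Let $\nu$ be the normalized discounted occupancy of $\pi_e$. Whenever we bound policy value error, we assume that $\omega=d\nu/d\mu$ exists and that $\chi^2:=\mathbb E_\mu(\omega-1)^2$ is finite. The algorithm does not use $\omega$.

### 2.3 Fitted Q-Evaluation

Let $\psi$ be a bounded feature map from $\mathcal X$ to a Hilbert space, with dataset mean $\bar\psi$. Put $q_{w,b}(x)=b+\langle w,\psi(x)-\bar\psi\rangle$. Starting from $q_0=0$, FQE with ridge penalty $\lambda>0$ takes $q_{k+1}=q_{w,b}$, where $(w,b)$ minimizes

$$\mathbb E\big[(r+\gamma\,p(q_k)-q_{w,b}(x))^2\big]+\lambda\|w\|^2. \tag{1}$$

The iterates depend on $\psi$ only through the kernel $\langle\psi(x),\psi(y)\rangle$. We say that FQE *diverges* if they are unbounded. The FQE loss is $\mathcal L_{\rm FQE}(q)=\mathbb E(r+\gamma p(q)-q(x))^2$.

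### 2.4 Related Work

**Behavioral similarity.** ROPE adapts the MICo distance and its norm-plus-angle parameterization (Castro et al., 2021). Castro et al. (2023) showed that the MICo distance, with self-distances removed, is a squared Hilbert distance. We use the same correspondence between distances and kernels. Kemertas and Aumentado-Armstrong (2021) allow an inexact metric, but measure its error by the uniform distance to a fixed-point metric. Zang et al. (2023) showed that the offline loss does not control this error. Our argument never compares the learned distance with the true one.

**Stable representations.** The closest result is Theorem 1 of Pavse et al. (2025). They replace ROPE by an inner-product objective, KROPE, and show that an *exact* solution of its fixed-point equation makes linear least-squares policy evaluation stable. The idea of reading such an equation as a stability condition is theirs. We treat the original angular objective at arbitrary loss, bound the error of the limit, and prove converses.

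Ghosh and Bellemare (2020) and Perdomo et al. (2023) give spectral conditions for the stability of fixed linear features. Chang et al. (2022) obtain error bounds by training directly for Bellman completeness, while van der Laan and Kallus (2025) reweight FQE by occupancy ratios. Zhang et al. (2021) stabilize off-policy updates with a ridge penalty that is large relative to the feature norm. Our threshold depends only on the loss and $\gamma$.

## 3 The ROPE Loss as a Certificate for FQE

We first identify the features whose geometry ROPE trains. Appendix A collects standard facts, and Appendix B contains all proofs.

**Definition 1 (Gate features).** Let $g\sim N(0,I_d)$. The gate features of $\phi$ are
$$\psi(x)(g)=\sqrt{\pi\beta}\;\mathbf 1\{g^\top\phi(x)>0\},$$
viewed as elements of $L^2(N(0,I_d))$.

A gate is the derivative of a ReLU unit with respect to its bias. The kernel of these features is $\frac\beta2(\pi-\theta)$, a multiple of the order-zero arc-cosine kernel of Cho and Saul (2009). Hence

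$$\|\psi(x)-\psi(y)\|^2=\beta\,\theta(x,y). \tag{2}$$

Let $L_0^2$ be the space of mean-zero, square-integrable functions of a transition. Define $\tilde r\in L_0^2$ and operators $S,S'$ into $L_0^2$ by

$$\tilde r=r-\mathbb Er,\qquad Sw=\langle w,\psi(x)-\bar\psi\rangle,\qquad S'w=\langle w,p(\psi)-\mathbb E\,p(\psi)\rangle .$$

**Lemma 1.** *For every dataset, every encoder and every $\psi$ satisfying (2),*
$$\tilde r\tilde r^*+\gamma S'S'^*\preceq SS^*+\tfrac12\sqrt{\mathcal L}\;I .$$

In words, any pattern in the rewards or next features is also present in the current features, up to a slack of $\frac12\sqrt{\mathcal L}$. A ridge penalty can absorb this slack.

### 3.1 Convergence of FQE

**Theorem 1.** *Let $c_\gamma=\frac14(1-\sqrt{1-\gamma})$.*

*(a) For every dataset and encoder, FQE with gate features converges geometrically if $\lambda>c_\gamma\sqrt{\mathcal L}$. If $\lambda\ge\frac14\sqrt{\mathcal L}$, its weight update is a $\sqrt\gamma$-contraction.*

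*(b) For every $\gamma$, $\beta$ and $c\in(0,c_\gamma)$, there are a finite dataset and an encoder with $\mathcal L>0$ on which it diverges at $\lambda=c\sqrt{\mathcal L}$.*

The threshold does not depend on the dimension, on $\beta$, or on distribution shift. The proof also gives convergence when each regression is replaced by a fixed number of small gradient steps, which includes batch TD(0).

At zero loss, every positive penalty suffices. One might expect any reasonable kernel on the encoded pairs to share this property. The next result shows otherwise. Call $f(\cos\theta)$ an *angular kernel* if $f$ is continuous and nonconstant and the kernel is positive semidefinite on spheres of every dimension.

**Theorem 2.** *Fix $\beta>0$ and an angular kernel. The following are equivalent.*

*(i) FQE with this kernel converges for every $\gamma$, every $\lambda>0$, and every finite dataset and encoder with $\mathcal L=0$.*

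*(ii) The kernel equals $a_0-a_1\theta$ for constants $a_0$ and $a_1>0$.*

*If (ii) fails, then for every $\gamma$ sufficiently close to $1$ there is a zero-loss instance on which FQE diverges for all sufficiently small $\lambda$.*

Thus the gate kernel is the only one for which zero ROPE loss guarantees convergence, up to scaling and an additive constant. On normalized encodings, the linear, Gaussian and Laplace kernels all fail (i). So does the full tangent kernel of a ReLU network.

### 3.2 Action-Value and Policy Value Bounds

A large penalty makes FQE converge trivially, so we must also check that the limit is accurate.

**Theorem 3.** *For every dataset and encoder, if $\lambda\ge\frac12\sqrt{\mathcal L}$, the limit $\hat q=q_{\hat w,\hat b}$ of FQE with gate features satisfies*
$$\mathcal L_{\rm FQE}(\hat q)+\lambda(1-\gamma)\|\hat w\|^2\le\lambda .$$
*On the population dataset, $|\hat\rho-\rho(\pi_e)|\le\chi\sqrt\lambda/(1-\gamma)$. In particular, the choice $\lambda=\frac12\sqrt{\mathcal L_\mu}>0$ gives*
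$$|\hat\rho-\rho(\pi_e)|\le\frac{\chi\,\mathcal L_\mu^{1/4}}{\sqrt2\,(1-\gamma)}. \tag{3}$$

The loss is defined on pairs of transitions, but (3) needs coverage only of single transitions. Its fourth root cannot be improved by any choice of value function class or algorithm.

**Theorem 4.** *Let $\gamma\in(0,1)$, $\beta\ge1/\pi$, $\chi>0$ and $0<\sqrt\ell\le\frac\gamma2\min(\chi^2,\chi^{-2})$. There are two OPE problems with two states and two actions, and one encoder, such that both problems have shift $\chi^2$ and loss $\mathcal L_\mu=\ell$, and the following holds. Any estimator given only the laws of the encoded transitions $(\phi(x),r,\phi(x'))$ and encoded initial pairs has, on one of the problems, mean absolute error at least*
$$\sqrt\gamma\cdot\frac{\chi\,\ell^{1/4}}{\sqrt2\,(1-\gamma)} .$$

At $\gamma=0.99$, the upper and lower bounds differ by about half a percent. The encoder in the proof ignores the action. If actions shift transition probabilities by order $\kappa$, this costs only order $\kappa^4$ in the loss.

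### 3.3 Learning the Encoder from the Same Data

Let $\mathcal D$ consist of $m$ independent transitions with $x_i\sim\mu$. Let $\Phi$ be a class of encoders whose gates $\{x:g^\top\phi(x)>0\}$, over all $g$ and $\phi\in\Phi$, have VC dimension at most $V$, where $V\ge1$. We assume the usual measurability of suprema, and $C$ denotes an absolute constant.

**Theorem 5.** *Choose $\phi\in\Phi$ and $\lambda$ from $\mathcal D$ in any way, and run FQE with gate features on $\mathcal D$.*

*(a) If $\lambda\ge\frac12\sqrt{\mathcal L_{\mathcal D}}$ always holds, then*
$$\mathbb E|\hat\rho-\rho(\pi_e)|\le\frac{\sqrt{1+\chi^2}}{1-\gamma}\left(\sqrt{\mathbb E\lambda}+C\sqrt{\frac{(1+\beta)V}{(1-\gamma)m}}\right).$$

*(b) With probability at least $1-\delta$, whenever*
$$\frac12\sqrt{\mathcal L_\mu}+\frac{C(1+\beta)}{1-\gamma}\sqrt{\frac{V+\log(1/\delta)}m}\le\lambda\le1,$$
*FQE converges and $|\hat\rho-\rho(\pi_e)|\le2\sqrt{(1+\chi^2)\lambda}/(1-\gamma)$.*

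Part (a) sets the penalty from an observed quantity. Since $\chi$ is common to all encoders, their bounds can be compared without knowing $\rho(\pi_e)$. When transitions are random, $\mathcal L_{\mathcal D}$ also contains next-state noise. Part (b) removes that contribution at the price of a slower rate.

### 3.4 Finite Width and ReLU Tangent Kernels

Features that nearly satisfy (2) inherit the guarantees with a larger penalty.

**Proposition 1.** *Suppose $\|\psi(x)-\psi(y)\|^2=\beta\theta(x,y)+\Gamma(x,y)$. Then Lemma 1 and Theorems 1(a) and 3 hold for $\psi$ with $\sqrt{\mathcal L}$ replaced by $\sqrt{\mathcal L}+\mathcal G$, where*
$$\mathcal G=\big(\mathbb E\,\Gamma(x_1,x_2)^2\big)^{1/2}+\big(\mathbb E\,\Gamma(x_1',x_2')^2\big)^{1/2}.$$
*For $N$ independently sampled gates, $\mathbb E\mathcal G\le\pi\beta/\sqrt N$. For the suitably scaled tangent kernel of a bias-free ReLU network with $L$ hidden layers on $\phi/\|\phi\|$, we have $\mathcal G\le C_LD^2/\beta$ whenever $\beta\theta\le D$ on the pairs involved. Here $C_L$ depends only on $L$.*

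ReLU tangent kernels therefore fail the exact test of Theorem 2, but they need little extra regularization when $\beta$ is large relative to $D^2$.

## 4 Limitations and Future Work

We analyze the squared ROPE loss and kernel FQE, and we report no experiments. Pavse and Hanna trained finite networks with Huber losses, so our results suggest a mechanism for their observations without establishing it.

The divergent examples use high-dimensional encoders and datasets that omit the actions of $\pi_e$. The sharp threshold in a fixed dimension remains open.

Finally, we do not show that training makes the loss small, and zero population loss can be impossible. Take zero-reward pairs $x_t$, for $t\in\{0,\frac12,1\}$, that enter an absorbing pair of reward one with probability $t$ and one of reward zero otherwise. Zero loss under full support forces $\tilde d$ to be the ROPE distance. Then $\beta\theta(x_s,x_t)=\gamma(s-t)^2/(1-\gamma)$, which violates the triangle inequality. Guarantees at positive loss are therefore needed even with unlimited data and capacity.

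## 5 Conclusion

The ROPE loss is a certificate for FQE over the ReLU gates of the encoder, and zero loss guarantees convergence for no other angular kernel. Its square root gives the regularization that FQE needs, with an exact constant. Its fourth root gives the worst-case policy value error, with a constant that becomes exact as $\gamma\to1$.

## Appendix A: Theoretical Background

**Fact 1** (Goemans and Williamson, 1995). A standard Gaussian hyperplane through the origin separates two vectors at angle $\theta$ with probability $\theta/\pi$. This gives (2).

**Fact 2** (Schoenberg, 1942). For continuous $f$, the kernel $f(\cos\theta)$ is positive semidefinite on spheres of every dimension if and only if $f(c)=\sum_{k\ge0}a_kc^k$ with $a_k\ge0$ and $\sum_k a_k<\infty$.

**Fact 3** (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Let $\hat{\mathbb E}$ average $m$ independent samples. If $h$ ranges over the indicators of a class of VC dimension at most $V$ and $\xi$ is square integrable, then
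$$\mathbb E\sup_h|(\hat{\mathbb E}-\mathbb E)[\xi h]|\le C\|\xi\|_2\sqrt{V/m}.$$
By Sauer's lemma, intersections of sets from two such classes have VC dimension $O(V)$.

**Fact 4.** For bounded $\hat q$, telescoping along a trajectory of $\pi_e$ gives
$$(1-\gamma)(\rho(\pi_e)-\hat\rho)=\mathbb E_\mu\big[\omega\,(r+\gamma P^{\pi_e}\hat q-\hat q)\big].$$

## Appendix B: Theoretical Results

Put $K=SS^*$ and $\varepsilon=\frac12\sqrt{\mathcal L}$. Separating the mean in (1) gives $w_{k+1}=Tw_k$, where

$$Tw=(S^*S+\lambda)^{-1}S^*(\tilde r+\gamma S'w)=S^*(K+\lambda)^{-1}(\tilde r+\gamma S'w),$$

and $b_{k+1}=\mathbb Er+\gamma b_k+\gamma\langle w_k,\mathbb E\,p(\psi)-\bar\psi\rangle$. Thus $b_k$ converges geometrically whenever $w_k$ does. At a fixed point, the residual $e=r+\gamma p(\hat q)-\hat q(x)$ has mean zero on the dataset. Let $M=\gamma S^*(K+\lambda)^{-1}S'$ be the linear part of $T$.

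### B.1 Proof of Lemma 1

For $y\in L_0^2$, let $Q(F)=\mathbb E[y(z_1)y(z_2)F(z_1,z_2)]$. Since $y$ has mean zero, $Q$ vanishes on functions of only one argument. In particular, it removes the norm terms of $\tilde d$. Expanding (2), and using the independence of $x_1'$ and $x_2'$, gives

$$Q\big(\tilde d(x_1,x_2)\big)=-2\|S^*y\|^2,\qquad Q\big(\mathbb E_{p_1,p_2}\tilde d(x_1',x_2')\big)=-2\|S'^*y\|^2 .$$

Also $|r_1-r_2|=\int_0^1(\mathbf 1\{r_1>u\}-\mathbf 1\{r_2>u\})^2du$. By Jensen's inequality,

$$Q(|r_1-r_2|)=-2\int_0^1\big(\mathbb E[y\mathbf 1\{r>u\}]\big)^2du\le-2\langle y,\tilde r\rangle^2 .$$

Combining these and applying Cauchy–Schwarz,

$$\langle y,\tilde r\rangle^2+\gamma\|S'^*y\|^2-\|S^*y\|^2\le-\tfrac12Q(R)\le\varepsilon\|y\|^2.\qquad\blacksquare$$

### B.2 Proof of Theorem 1(a)

Lemma 1 gives $MM^*\preceq\gamma S^*(K+\varepsilon)(K+\lambda)^{-2}S$. By the spectral theorem and the substitution $s=t/(t+\lambda)$,

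$$\|M\|^2\le\gamma\sup_{t\ge0}\frac{t(t+\varepsilon)}{(t+\lambda)^2}=\gamma\max_{0\le s\le1}\Big(s^2+\frac\varepsilon\lambda s(1-s)\Big).$$

If $\lambda\ge\varepsilon/2$, the maximum is $1$, so $\|M\|\le\sqrt\gamma$. Otherwise the maximum is $\varepsilon^2/(4\lambda(\varepsilon-\lambda))$. The bound is then below $1$ exactly when $(\varepsilon-2\lambda)^2<(1-\gamma)\varepsilon^2$, that is, when $\lambda>c_\gamma\sqrt{\mathcal L}$. This proves (a).

For the gradient version, take $j\ge1$ steps on half of (1) from the current iterate, with step size $\eta\le1/(1+\lambda+\|S\|^2)$. The error $u_k=w_k-\hat w$ obeys $u_{k+1}=u_k-J(I-M)u_k$, where $J=I-(I-\eta(S^*S+\lambda))^j$ satisfies $\eta\lambda I\preceq J\preceq I$. Expanding and using $J\preceq I$,

$$\langle u_{k+1},J^{-1}u_{k+1}\rangle\le\langle u_k,J^{-1}u_k\rangle-\|u_k\|^2+\|Mu_k\|^2 .$$

This gives geometric convergence when $\|M\|<1$. The intercept moves a fixed fraction in $(0,1]$ of the way to its exact update, so it also converges. $\blacksquare$

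### B.3 A Two-Group Construction

Both divergence results use the following datasets. Fix vectors $v_+,v_-,v_+',v_-'$ in the open unit ball of $\mathbb R^2$ and numbers $\tau_\pm\in[\frac12,1]$. Take $m$ states with signs $\sigma_i$, half positive and half negative. Each state has actions $0,1,2$, all of which leave the state unchanged.

The dataset contains action $0$ once in each state. Its reward is $r_+\in(0,1]$ if $\sigma_i=+$ and $0$ otherwise. In state $i$, the policy $\pi_e$ randomizes between actions $1$ and $2$ so that two independent draws agree with probability $\tau_{\sigma_i}$.

Let $e_{i,a}$ be orthonormal vectors orthogonal to $\mathbb R^2$. The direction of $\phi(i,a)$ is

$$v_{\sigma_i}+\sqrt{1-\|v_{\sigma_i}\|^2}\,e_{i,0}\quad(a=0),\qquad v'_{\sigma_i}+\sqrt{1-\|v'_{\sigma_i}\|^2}\,e_{i,a}\quad(a=1,2).$$

The norms are chosen later. For a function $f$, define

$$B_f(v',v)=\sum_{\alpha,\alpha'\in\{\pm\}}\alpha\alpha' f(\langle v'_{\alpha'},v_\alpha\rangle).$$

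**Lemma 2.** *FQE with the angular kernel $f(\cos\theta)$ diverges on this dataset if*
$$\Lambda:=\frac{\gamma B_f(v',v)}{B_f(v,v)+4\lambda+\delta_m}>1,$$
*where $\delta_m=\frac2m\sum_\alpha\big(f(1)-f(\|v_\alpha\|^2)\big)=O(1/m)$.*

*Proof.* The vectors $K\sigma$ and $S'S^*\sigma$ have mean zero and are constant on each group. Hence they are multiples of $\sigma$. Averaging the kernel entries against $\sigma_i\sigma_j$ shows that the multiples are $\frac14(B_f(v,v)+\delta_m)$ and $\frac14B_f(v',v)$.

The centered targets $y_k=\tilde r+\gamma S'w_k$ satisfy $y_0=\tilde r=\frac{r_+}2\sigma$ and $y_{k+1}=\tilde r+\gamma S'S^*(K+\lambda)^{-1}y_k$. Therefore $y_k=(1+\Lambda+\dots+\Lambda^k)\tilde r$, which is unbounded. $\blacksquare$

Below, $A=\arcsin$. The gate kernel corresponds to $f=\frac\beta2A+\frac{\pi\beta}4$.

### B.4 Proof of Theorem 1(b)

Take $v_\pm=(\pm s,0)$ and $v'_\pm=(\pm t,0)$, with $s=4ct$ and $t>0$ small. Set $\tau_\pm=1$ and $r_+=1/m$. Give logged pairs squared norm $1$ and the other pairs squared norm $n'$, where $\gamma(n'+\beta\pi/2)=1+\beta\pi/2$. For $i\ne j$,

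$$R(z_i,z_j)=|r_i-r_j|-\beta\sigma_i\sigma_j\big(\gamma A(t^2)-A(s^2)\big).$$

The diagonal residuals equal $(1-\gamma)\beta\pi/2$ and have total weight $1/m$.

Since $c<c_\gamma<\frac14$, we have $\gamma>8c-16c^2>16c^2$. So for small $t$,
$$\sqrt{\mathcal L}\to\beta\big(\gamma A(t^2)-A(s^2)\big)>0\quad\text{as } m\to\infty.$$
With $\lambda=c\sqrt{\mathcal L}$,

$$\lim_{m\to\infty}\Lambda=\frac{\gamma A(st)}{A(s^2)+2c(\gamma A(t^2)-A(s^2))}\;\xrightarrow[t\to0]{}\;\frac{2\gamma}{\gamma+8c-16c^2}>1 .$$

Fix $t$ small and then $m$ large, and apply Lemma 2. $\blacksquare$

### B.5 Proof of Theorem 2

If (ii) holds, a rescaling of the kernel's feature map satisfies (2). Rescaling only changes $\lambda$, so the proof of Theorem 1(a) gives (i). Now suppose that (ii) fails.

**Step 1: the two kernels have different local geometry.** By Fact 2, $f$ is analytic on $(-1,1)$, with $f'>0$ and $f''\ge0$ on $(0,1)$. If $f''/f'=A''/A'$ throughout $(0,1)$, then $f$ is an increasing affine function of $A$ there. By analyticity and continuity the same holds on $[-1,1]$, which is (ii). So the two ratios differ at some $c\in(0,1)$.

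Let $v_0=(\sqrt c,0)$ and $h=(1,1)$. For $F\in\{f,A\}$, define the positive definite matrix

$$G_F=F'(c)I+F''(c)v_0v_0^\top .$$

The two vectors $G_Fh=(F'(c)+cF''(c),\,F'(c))$ are linearly independent. Choose $u$ with $u^\top G_Ah<0<u^\top G_fh$. For small $t>0$, the vector $h'=h+tu$ is nonzero and satisfies

$$h'^\top G_Ah'<h^\top G_Ah,\qquad h'^\top G_fh>h^\top G_fh . \tag{4}$$

**Step 2: choice of directions.** Set $v_\pm=v_0\pm\eta h$ and $v'_\pm=(1-\sqrt\eta)v_0\pm\eta h'$. Each $B_F$ is a mixed second difference. For example,

$$B_F(v',v)=\int_{-\eta}^\eta\!\int_{-\eta}^\eta\partial_a\partial_b\,F\big(\langle(1-\sqrt\eta)v_0+ah',\,v_0+bh\rangle\big)\,da\,db=4\eta^2\big(h'^\top G_Fh+o(1)\big).$$

The same expansion holds for $B_F(v,v)$ and $B_F(v',v')$, with $h^\top G_Fh$ and $h'^\top G_Fh'$ respectively. By (4), for small $\eta$,

$$0<B_A(v',v')<B_A(v,v)\le2/\beta,\qquad B_f(v',v)>B_f(v,v)>0 .$$

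Put $W_\pm=\arccos\|v_\pm\|^2$ and $W'_\pm=\arccos\|v'_\pm\|^2$. For small $\eta$ we have $\|v'_\pm\|<\|v_\pm\|$, and all four norms tend to $\sqrt c$. Hence $\frac12<W_\pm/W'_\pm<1$. Fix an $\eta$ with all these properties.

For every $\gamma$ close enough to $1$, we have $\gamma B_f(v',v)>B_f(v,v)$, and we may set

$$\tau_\pm=\frac{W_\pm}{\gamma W'_\pm}\in\big(\tfrac12,1\big),\qquad r_+=\frac\beta2\big(B_A(v,v)-\gamma B_A(v',v')\big)\in(0,1]. \tag{5}$$

**Step 3: the loss is exactly zero.** Let $\theta_{ij}$ be the angle between logged pairs. Let $\bar\theta_{ij}$ be the expected angle between independent draws from $p_i$ and $p_j$. Then $\bar\theta_{ii}=(1-\tau_{\sigma_i})W'_{\sigma_i}$. For $i\ne j$, the identity $\arccos=\pi/2-A$ gives

$$2\theta_{ij}=W_{\sigma_i}+W_{\sigma_j}+\mathbf 1\{\sigma_i\ne\sigma_j\}B_A(v,v),$$

$$2\bar\theta_{ij}-\bar\theta_{ii}-\bar\theta_{jj}=\tau_{\sigma_i}W'_{\sigma_i}+\tau_{\sigma_j}W'_{\sigma_j}+\mathbf 1\{\sigma_i\ne\sigma_j\}B_A(v',v').$$

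Choose $\|\phi(i,1)\|=\|\phi(i,2)\|=1$ and $\|\phi(i,0)\|^2=\gamma(1+\beta\bar\theta_{ii})$. Then

$$R(z_i,z_j)=|r_i-r_j|+\tfrac{\gamma\beta}2\big(2\bar\theta_{ij}-\bar\theta_{ii}-\bar\theta_{jj}\big)-\beta\theta_{ij}.$$

This is zero for $i=j$, and it is zero for $i\ne j$ by (5). So $\mathcal L=0$ for every even $m$.

Finally, $\gamma B_f(v',v)>B_f(v,v)$ gives $\Lambda>1$ for large $m$ and all small $\lambda$. Lemma 2 shows that FQE diverges. $\blacksquare$

### B.6 Proof of Theorem 3

Define $U(a,u)=a\tilde r+\sqrt\gamma S'u$. Since $\lambda\ge\varepsilon$, Lemma 1 gives $UU^*\preceq K+\lambda$. Hence $\|(K+\lambda)^{-1/2}U\|\le1$.

For any target $y$, the optimal value of ridge regression is

$$\min_v\;\|y-Sv\|^2+\lambda\|v\|^2=\lambda\|(K+\lambda)^{-1/2}y\|^2 .$$

Taking $y=U(1,\sqrt\gamma w)$, we obtain for every $w$

$$\|\tilde r+\gamma S'w-STw\|^2+\lambda\|Tw\|^2\le\lambda\big(1+\gamma\|w\|^2\big). \tag{6}$$

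At $\hat w=T\hat w$, the first term equals $\mathbb Ee^2=\mathcal L_{\rm FQE}(\hat q)$, because $\mathbb Ee=0$. This proves the first claim. On the population dataset, Fact 4 gives

$$(1-\gamma)|\hat\rho-\rho(\pi_e)|=|\mathbb E_\mu[(\omega-1)e]|\le\chi\sqrt\lambda.\qquad\blacksquare$$

### B.7 Proof of Theorem 4

Let $v=\sqrt\ell/(2\gamma)$. The states are $0$ and $1$, the reward equals the state, and $d_0$ is uniform. Action $a\in\{1,2\}$ leads to state $1$ with probability $\frac12+\kappa_a$, where

$$(\kappa_1,\kappa_2)=\pm\sqrt v\,(\chi,\,-1/\chi).$$

The two signs define the two problems. The assumption on $\ell$ ensures $|\kappa_a|\le\frac12$. The policy $\pi_e$ always plays action $1$, so $\rho(\pi_e)=(\frac12+\gamma\kappa_1)/(1-\gamma)$.

Under $\mu$, action $1$ has probability $1/(1+\chi^2)$. Given action $a$, the state is $1$ with probability $\frac12+\gamma\kappa_a$. Then $\nu=\mu(\cdot\mid a=1)$, so the shift is $\chi^2$. Moreover $\mathbb E_\mu\kappa_a=0$ and $\mathbb E_\mu\kappa_a^2=v$.

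Let $\phi$ ignore the action and send the two states to vectors of squared norm $n=\gamma/(2(1-\gamma))$ at angle $1/\beta$. Then $\tilde d=n+|s_1-s_2|$. Since $\mathbb E|s_1'-s_2'|=\frac12-2\kappa_{a_1}\kappa_{a_2}$, the residual is $R=-2\gamma\kappa_{a_1}\kappa_{a_2}$. Hence $\mathcal L_\mu=4\gamma^2v^2=\ell$.

In both problems, $s$ and $s'$ are uniform bits with covariance $\gamma v$. The encoded laws therefore coincide. The two policy values differ by $2\gamma\chi\sqrt v/(1-\gamma)$. Any estimator has mean absolute error at least half of this on one problem, which is the stated bound. $\blacksquare$

### B.8 Proof of Theorem 5

Let $h$ range over the gate indicators of $\Phi$. Fact 3 also applies with $p(h)$ in place of $h$: draw $x_i'\sim p_i$ and use Jensen's inequality. Inside an empirical-process term, $\mathbb E$ averages a fresh logged transition with the fitted function held fixed.

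**(a)** Theorem 3 on $\mathcal D$ gives $\hat{\mathbb E}e^2\le\lambda$ and $\|\hat w\|^2\le1/(1-\gamma)$. Since $\hat{\mathbb E}e=0$, we have $e=e_0-\hat{\mathbb E}e_0$, where

$$e_0=r+\langle\hat w,\gamma p(\psi)-\psi(x)\rangle .$$

The second term is a signed mixture of the functions $\gamma p(h)-h(x)$. Its total mass is at most $B=\sqrt{\pi\beta/(1-\gamma)}$, because $\mathbb E_g|\hat w(g)|\le\|\hat w\|$. In particular, $|e_0|\le1+B$. Fact 4 gives

$$(1-\gamma)(\rho(\pi_e)-\hat\rho)=\hat{\mathbb E}[\omega e]+(\mathbb E-\hat{\mathbb E})[\omega e_0]+(\hat{\mathbb E}\omega-1)\hat{\mathbb E}e_0 .$$

We bound the expected absolute value of each term.

- The first is at most $\|\omega\|_2\sqrt{\mathbb E\lambda}$, by two applications of Cauchy–Schwarz.
- The second is at most $C(1+2B)\|\omega\|_2\sqrt{V/m}$, by Fact 3.
- The third is at most $(1+B)\chi/\sqrt m$.

Since $\|\omega\|_2^2=1+\chi^2$, this proves (a).

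**(b)** Now let $S,S',T,M$ refer to the population. Put $\Sigma=S^*S$, $\Sigma'=S^*S'$ and $u=S^*\tilde r$, and use hats for their empirical versions. Let $\Delta$ be the largest error, in norm, in estimating these three objects and the means of $r$, $\psi(x)$ and $p(\psi)$.

The operators $\Sigma$ and $\Sigma'$ have integral kernels $\pi\beta\operatorname{Cov}(h(x),h'(x))$ and $\pi\beta\operatorname{Cov}(h(x),p(h'))$ with respect to a probability measure. The norm of such an operator is at most the supremum of the absolute value of its kernel. The vector quantities are bounded in the same way. Fact 3 and McDiarmid's inequality therefore give, with probability at least $1-\delta$ and uniformly over $\Phi$,

$$\Delta\le C(1+\beta)\sqrt{(V+\log(1/\delta))/m}.$$

With a large enough constant in the theorem, we have $\lambda\ge\frac12\sqrt{\mathcal L_\mu}$ and $\Delta/\lambda\le(1-\gamma)/8$. The identity

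$$\hat M-M=(\hat\Sigma+\lambda)^{-1}\big[\gamma(\hat\Sigma'-\Sigma')-(\hat\Sigma-\Sigma)M\big]$$

gives $\|\hat M\|\le\sqrt\gamma+(1-\gamma)/4<1$. So FQE converges.

Let $t=\|\hat w\|$ and $\xi=(1-\gamma)(1+2t)/8$. The empirical fixed-point equation gives $\hat w-T\hat w=(\Sigma+\lambda)^{-1}\zeta$ for some $\zeta$ with $\|\zeta\|\le\Delta(1+2t)\le\lambda\xi$. Hence

$$\|T\hat w\|^2\ge t^2-2t\xi,\qquad\|S(\hat w-T\hat w)\|\le\tfrac12\xi\sqrt\lambda .$$

Substituting in (6),

$$0\le\lambda^{-1}\|\tilde r+\gamma S'\hat w-ST\hat w\|^2\le1-(1-\gamma)\big(\tfrac{t^2}2-\tfrac t4\big)\le\tfrac{33}{32}.$$

It follows that $t\le2/\sqrt{1-\gamma}$ and $\xi\le\frac58$. The centered population Bellman residual of $\hat q$ thus has norm at most $(\sqrt{33/32}+\frac5{16})\sqrt\lambda$. Since $\hat{\mathbb E}e=0$ and $\lambda\le1$, its mean has absolute value at most $\Delta(1+2t)\le\frac58\sqrt\lambda$. Its $L^2(\mu)$ norm is therefore at most $2\sqrt\lambda$. Fact 4 and Cauchy–Schwarz complete the proof. $\blacksquare$

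### B.9 Proof of Proposition 1

Apply the proof of Lemma 1 to $\tilde d+\Gamma$. By the triangle and Jensen inequalities, its residual has $L^2$ norm at most $\sqrt{\mathcal L}+\mathcal G$. Theorems 1(a) and 3 use the features only through that lemma.

With $N$ sampled gates, each scaled by $N^{-1/2}$, the squared feature distance is $\pi\beta$ times an average of $N$ independent Bernoulli$(\theta/\pi)$ variables. So $\mathbb E\,\Gamma(x,y)^2\le(\pi\beta)^2/(4N)$, which gives the first estimate.

The ReLU tangent kernel $\Theta_L$ on unit inputs is given by $\theta_0=\theta$, $\Theta_0=\cos\theta$ and

$$\pi\cos\theta_{l+1}=\sin\theta_l+(\pi-\theta_l)\cos\theta_l,\qquad\Theta_{l+1}=(1-\theta_l/\pi)\Theta_l+\cos\theta_{l+1}$$

(Jacot et al., 2018; Bietti and Bach, 2021). Since $\cos\theta_{l+1}=\cos\theta_l+O(\theta_l^3)$, we have $\theta_{l+1}=\theta_l+O(\theta_l^2)$. Induction gives

$$\Theta_L=L+1-\frac{L(L+1)}{2\pi}\,\theta+O_L(\theta^2).$$

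After the kernel is multiplied by $\pi\beta/(L(L+1))$, its squared feature distance is $\beta\theta+O_L(\beta\theta^2)$ on $[0,\pi]$. Finally, $\beta\theta^2\le D^2/\beta$. $\blacksquare$
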